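\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
{\LARGE\textbf{Distance Matrices Are Almost Surely Nonsingular}}

\vspace{0.6cm}
\textbf{Abstract}
\end{center}

\noindent We prove that almost every edge weighting of every connected graph has a nonsingular distance matrix with simple spectrum, and that the weightings of nullity $r$ have codimension at least $r$. The proof is a parity argument and needs no information about the signs of the eigenvalues. When a weighted graph is subdivided at random, the proportion of positive distance eigenvalues converges, and the limit is zero exactly for cactus graphs. Finally, almost every tuple of points in a complete Riemannian manifold has a nonsingular distance matrix. The corresponding statement fails in a five-dimensional normed space.

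\vspace{0.4cm}
\noindent\textbf{Keywords/phrases:} distance matrices of graphs, edge subdivision, inertia, nullity, Riemannian manifolds, unipositive matrices, weighted graphs

\section{Introduction}
Let $G$ be a connected simple graph with vertices $v_1,\dots,v_n$, where $n\ge2$, and with $m$ edges. A \textit{weighting} is a vector $w\in(0,\infty)^m$ of edge lengths. The \textit{distance matrix} $D=D(G,w)=[d_{ij}]$ records the length of a shortest path between each pair of vertices. Its \textit{inertia} $(n_+,n_0,n_-)$ counts its positive, zero and negative eigenvalues, and $n_0$ is its \textit{nullity}.

Graham and Pollak \cite{GP} proved that an unweighted tree has inertia $(1,0,n-1)$, and Bapat, Kirkland and Neumann \cite{BKN} proved the same for weighted trees. Other graphs have been treated one family at a time, often through the reduction to blocks in \cite{GHH}; see for example \cite{ZG,ZDJ}. Cheng, Johnson, McInnis and Yee \cite{CJMY} showed that every weighting of a unicyclic graph whose cycle is a triangle has the inertia of a tree. For longer cycles they used edge subdivision to link nonsingularity to a parity condition on rational weights. Their paper is our starting point. Dudarov et al.\ \cite{Dud} proved that unweighted Erd\H{o}s--R\'enyi graphs have nonsingular distance matrices with high probability.

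\begin{defn}[\cite{CJMY}]
A weighted graph is \textbf{weakly unipositive} when $n_+=1$, and \textbf{strongly unipositive} when its inertia is $(1,0,n-1)$.
\end{defn}

Every weighting of $G$ is weakly unipositive if and only if $G$ has no $K_{2,3}$ minor \cite[Theorem 3.11]{CMY}; see also \cite{GNRS}. So the statement $n_+=1$ extends from trees only to a small class of graphs. We show that the statement $n_0=0$ extends, outside a null set, to all of them.

\begin{itemize}
\item For every $G$, almost every weighting has $n$ distinct nonzero distance eigenvalues, and nullity $r$ occurs only in codimension at least $r$ (Theorem \ref{main}). It follows that the nonsingular inertias of $G$ form an interval (Corollary \ref{interval}). We also give a version for random integer weights (Theorem \ref{integer}).
\item For every \emph{fixed} weighting, random points on the edges have a nonsingular distance matrix almost surely. The proportion of positive eigenvalues has a limit, which is positive unless $G$ is a cactus (Theorem \ref{subdiv}).
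\item Random points on any complete Riemannian manifold have a nonsingular distance matrix almost surely (Theorem \ref{riem}).
\end{itemize}

\begin{rem}
Genericity is usually proved by exhibiting one good weighting. That approach suits the Laplacian, which is linear in $w$ (see \cite{PPP}), but it fails here. The matrix $D$ is only piecewise linear, and each pattern of shortest paths has its own determinant polynomial. All of these polynomials must be shown to be nonzero. For the piecewise linear distance of a polyhedral norm, the analogous statement is false (Theorem \ref{norm}).
\end{rem}

\section{Nullity using Parity}
The argument starts from the fact that the two ends of a path are its only vertices of odd degree. To apply a parity statement to real and complex vectors we use a valuation, as Monsky \cite{Mon} did for dissections of a square. We need two standard theorems; for the second see \cite[\S I.7]{Har}.

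\begin{thm}\label{val}
\textbf{(Extension of Valuations)} The $2$-adic absolute value on $\mathbb Q$ extends to a non-archimedean absolute value $|\cdot|_2$ on $\CC$.
\end{thm}

\begin{thm}\label{proj}
\textbf{(Projective Dimension Theorem)} Fewer than $r$ quadratic forms on $\CC^r$ always have a nonzero common zero. A complex projective algebraic set that misses a hyperplane is finite.
\end{thm}

We also use that a semialgebraic set is a finite union of smooth submanifolds, the largest of whose dimensions is the dimension of the set \cite{BCR}.

\begin{defn}
Symmetric integer $n\times n$ matrices $M_1,\dots,M_n$ with zero diagonal form an \textbf{odd family} if, for $i\ne j$, the entry $(M_u)_{ij}$ is odd exactly when $u\in\{i,j\}$. A \textbf{base vector} of the family is a nonzero $z\in\CC^n$ with $z^TM_uz=0$ for every $u$.
\end{defn}

\begin{lmm}\label{base}
The base vectors of an odd family lie on finitely many complex lines. For each base vector $z$, the vectors $M_1z,\dots,M_nz$ span a space of dimension at least $n-1$.
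\end{lmm}

\begin{proof}
Scale a base vector so that $\max_i|z_i|_2=1$, and put $\sigma=\sum_iz_i$. Use a bar for reduction from the ring $\{a:|a|_2\le1\}$ to its residue field, which has characteristic $2$. Reducing the equation $\sum_{i<j}(M_u)_{ij}z_iz_j=0$ gives
\[
\bar z_u(\bar\sigma-\bar z_u)=0\qquad(1\le u\le n).
\]
Some $\bar z_u$ is nonzero, so $\bar\sigma\neq0$, and in particular $\sigma\ne0$. The projective algebraic set of base vectors therefore misses the hyperplane $\sum_i z_i=0$. By Theorem \ref{proj} it is finite.

The $i$th entry of $M_uz$ reduces to $\bar z_u$ if $i\ne u$, and to $\bar\sigma+\bar z_u$ if $i=u$. So the matrix with columns $M_uz$ reduces to $\bar\sigma I+\mathbf 1\bar z^T$, which has rank at least $n-1$. A minor with nonzero reduction is nonzero, and the second claim follows.
\end{proof}

The next step is the differentiation argument behind Bertini's theorem. It turns the scarcity of base vectors into a bound on nullity.

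\begin{lmm}\label{codim}
Let $A(t)=A_0+L(t)$ be an affine map from $\R^m$ to the real symmetric $n\times n$ matrices, with $n\ge 2$. Suppose that the image of the linear map $L$ contains an odd family. Then for $1\le r\le n-1$ the set $Z_r=\{t:n_0(A(t))=r\}$ has dimension at most $m-r$. Moreover, $\det A(t)$ is a nonzero polynomial.
\end{lmm}

\begin{proof}
If $z$ is a base vector, Lemma \ref{base} shows that the real linear map $h\mapsto L(h)z$ has rank at least $n-1$. Hence $\{t:A(t)z=0\}$ is empty or is an affine subspace of codimension at least $n-1\ge r$. Only finitely many such subspaces arise. Remove them from $Z_r$, and write the remaining semialgebraic set as a finite union of smooth submanifolds. Let $S$ be one of these, let $t\in S$, and put $K=\ker A(t)$.

Let $\rho$ be the linear map that sends $h\in\R^m$ to the quadratic form $z\mapsto z^TL(h)z$ on $K$. If $\rho$ had rank less than $r$, then by Theorem \ref{proj} the forms in its image would have a nonzero common zero in $K\otimes\CC$. This would be a base vector annihilated by $A(t)$, which we have excluded. So $\rho$ has rank at least $r$.

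Now let $h$ be the velocity at $t$ of a curve $t(s)$ in $S$. The rank of $A$ is constant on $S$, so each $z\in K$ extends to a smooth curve with $A(t(s))z(s)=0$. Differentiating gives $L(h)z+A(t)\dot z=0$, and multiplying by $z^T$ gives $z^TL(h)z=0$. Thus the tangent space of $S$ lies in $\ker\rho$, and $\dim S\le m-r$.

Finally, $L\neq0$, so the set where $A(t)=0$ is also null. Hence $\det A(t)\ne0$ almost everywhere.
\end{proof}

To apply this to graphs, we hold the paths fixed while the weights vary.

\begin{defn}
A \textbf{path system} $\PP$ consists of one path $P_{ij}=P_{ji}$ between $v_i$ and $v_j$ for each $i\ne j$. For $w\in\R^m$, let $D_\PP(w)$ be the matrix with zero diagonal and off-diagonal entries $w(P_{ij})=\sum_{e\in P_{ij}}w_e$.
\end{defn}

\begin{lmm}\label{paths}
For every path system, the image of the linear map $D_\PP$ contains an odd family.
\end{lmm}

\begin{proof}
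Give weight $1$ to the edges at $v_u$ and weight $0$ to all others, and let $M_u$ be the resulting matrix. Then $(M_u)_{ij}$ is the degree of $v_u$ in $P_{ij}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $G$ be any connected graph with $n\ge2$ vertices and $m$ edges.
\begin{enumerate}[label=(\roman*)]
\item For each $r\geq 1$, the weightings with $n_0(D(G,w))\ge r$ form a set that is empty or has dimension at most $m-r$.
\item For almost every weighting, $D(G,w)$ has $n$ distinct nonzero eigenvalues. This holds in particular whenever the weights are algebraically independent over $\mathbb Q$.
\end{enumerate}
\end{thm}

\begin{proof}
There are finitely many path systems, and for each weighting $w$ we have $D(G,w)=D_\PP(w)\ne0$ for one of them. So (i) follows from Lemmas \ref{codim} and \ref{paths}. These lemmas also show that each $\det D_\PP$ is a nonzero integer polynomial.

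Outside finitely many rational hyperplanes, shortest paths are unique. Those starting at $v_1$ are then the paths from the root in a spanning tree. Fix a system $\PP$ with this last property. To prove (ii), it is enough to show that the discriminant of the characteristic polynomial of $D_\PP(w)$, an integer polynomial in $w$, is nonzero. Suppose instead that $D_\PP(w)$ has a repeated eigenvalue for every $w\in\R^m$.

Near a point where the number of distinct eigenvalues is largest, the multiplicities are constant. So on some open set there is a smooth eigenvalue $\lambda(w)$ whose eigenspace varies smoothly and has dimension at least $2$. At a point $w$ of this set, take orthonormal real vectors $a,b$ in the eigenspace and put $z=a+ib$, so that $z^Tz=0$. Extend $z$ to a smooth eigenvector, differentiate the eigenvalue equation in a direction $h$, and multiply by $z^T$. This gives
\[
z^TD_\PP(h)z=(\partial_h\lambda)\,z^Tz=0\qquad\text{for all }h\in\R^m.
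\]
Hence $z$ is a base vector of the odd family in Lemma \ref{paths}.

Up to scaling there are only finitely many base vectors. For each one, the vectors $w$ for which it is an eigenvector of $D_\PP(w)$ form a linear subspace. Finitely many proper subspaces cannot cover an open set. Therefore one of our vectors $z=a+ib$ is an eigenvector of $D_\PP(w)$ for \emph{all} $w$. The eigenvalue is real, so the same is true of every nonzero real combination $y$ of $a$ and $b$. Choose such a $y$ with $y_1=0$. The first row of the eigenvalue equation reads
\[
\sum_{j\ge2}y_j\,w(P_{1j})=0\qquad\text{for all }w\in\R^m.
\]
By choosing the weights on the spanning tree, we can prescribe the numbers $w(P_{1j})$ arbitrarily. So $y=0$, a contradiction.
\end{proof}

\begin{rem}
The codimension in (i) is within $1$ of the best possible. On the cycle of length $2r+2$, impose the $r+1$ conditions that opposite edges have equal weights. The rows of any two opposite vertices then add up to the same constant vector, so $n_0\ge r$. Also, uniqueness of shortest paths cannot replace genericity in (ii), since the unweighted Petersen graph has nullity $4$.
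\end{rem}

The case $r=2$ gives information about the signs as well.

\begin{cor}\label{interval}
Let $\pi(G)$ be the largest value of $n_+$ over all weightings of $G$. The inertias of the nonsingular matrices $D(G,w)$ are exactly the triples $(p,0,n-p)$ with $1\le p\le\pi(G)$. Almost every weighting of $G$ is strongly unipositive if and only if $G$ has no $K_{2,3}$ minor.
\end{cor}

\begin{proof}
The set $\Omega$ of weightings with $n_0\le1$ is connected and dense in $(0,\infty)^m$, since its complement is a relatively closed semialgebraic set of codimension at least $2$. Let $1\le p\le\pi(G)$. The open sets $\{n_+\ge p\}$ and $\{n_-\ge n-p\}$ cover $\Omega$. The first is nonempty by definition. The second contains the weighting that is $1$ on a spanning tree and $n$ elsewhere, by \cite{GP}. So both sets meet $\Omega$, and hence they intersect. A common point has inertia $(p,0,n-p)$. The value $p=0$ cannot occur, because $D$ has trace zero. The last claim follows from Theorem \ref{main} and the result of \cite{CMY} quoted in the introduction, since $n_+\ge2$ is an open condition.
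\end{proof}

A statement about almost every weighting does not by itself give a bound for integer weights. The next result does, and its bound is polynomial even though there may be exponentially many path systems.

\begin{thm}\label{integer}
If the weights are independent and uniform in $\{1,\dots,N\}$, then $D(G,w)$ is singular with probability at most $4mn^6/N$.
\end{thm}

\begin{proof}
Let $Z\subseteq\{1,\dots,N\}^m$ be the set of singular weightings. For each $w\in Z$, fix a system $\PP(w)$ of shortest paths. The polynomial $\det D_{\PP(w)}$ is nonzero and has degree $n$. By the Schwartz--Zippel lemma, it is nonzero on at least half of $\{1,\dots,2n\}^m$. So there is one $h$ in this box with $\det D_{\PP(w)}(h)\ne0$ for at least half of the points $w\in Z$. Call those points good.

Split $\{1,\dots,N\}^m$ into maximal progressions $w_0,w_0+h,w_0+2h,\dots$. The first term of each has a coordinate at most $2n$, so there are at most $2nmN^{m-1}$ progressions. Along one of them, $d_{ij}$ is the minimum of the affine functions $s\mapsto w_0(P)+s\,h(P)$, whose slopes are integers between $1$ and $2n^2$. The slope of a minimizer cannot increase with $s$, and two minimizers with the same slope are the same affine function. As $w$ runs through the good points of the progression, the matrix function
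\[
s\longmapsto D_{\PP(w)}(w_0)+sD_{\PP(w)}(h)
\]
therefore changes at most $\binom n2\cdot 2n^2<n^4$ times. Each of these functions has a determinant of degree exactly $n$ in $s$. So the progression contains at most $n^5$ good points, and $|Z|\le4mn^6N^{m-1}$.
\end{proof}

\section{Inertia of Randomly Subdivided Graphs}
We now fix an arbitrary weighting, which may be singular, and subdivide the edges at random.

\begin{defn}
The \textbf{metric graph} $\Gamma$ of $(G,w)$ is obtained by replacing each edge $e$ by a segment of length $w_e$, with the shortest path metric $d$. It has \textbf{negative type} if $\sum_{x,y}\mu(x)\mu(y)d(x,y)\le0$ for every finitely supported $\mu:\Gamma\to\R$ with sum zero.
\end{defn}

Scale the total length to $1$. Let $x_1,x_2,\dots$ be independent uniform points of $\Gamma$, and put $D_k=[d(x_i,x_j)]_{i,j\le k}$. Subdividing $G$ at $x_1,\dots,x_k$ gives a distance matrix that consists of $D_k$ and $n$ further rows and columns. By interlacing, the two inertias differ by at most $n$ in each entry.

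Recall that a \textit{cactus} is a connected graph in which no two cycles share an edge. We will use the following theorem of Campbell, Hendrey, Lund and Tompkins, whose ``if'' direction comes from \cite{GNRS}.

\begin{thm}[\cite{CHLT}]\label{theta}
The metric graph $\Gamma$ has negative type if and only if $G$ is a cactus.
\end{thm}

The nullity of $D_k$ is again controlled by parity. To count signs, we subtract neighboring rows and columns, as in the congruences of \cite{CJMY}, and then break the resulting form into small blocks.

Identify the open edges with intervals of $\R$ that have disjoint closures, and let $X$ be their union. On a product of two edges, $d(x,y)$ is the minimum of four functions $c\pm x\pm y$, one for each choice of ends. If the two edges coincide, $|x-y|$ is also included in the minimum.

\begin{lmm}\label{points}
For each $k\ge2$, the matrix $D_k$ is almost surely nonsingular.
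\end{lmm}

\begin{proof}
At each point of $X^k$, the matrix $D_k$ agrees with one of finitely many affine maps $A(x_1,\dots,x_k)$ with zero diagonal and off-diagonal entries $c_{ij}\pm x_i\pm x_j$. For each such map the matrices $\partial A/\partial x_u$ form an odd family. Apply Lemma \ref{codim}.
\end{proof}

For an interval $[a,b]$ in a closed edge, put $\partial\mathbf 1_{[a,b]}=\delta_b-\delta_a$, a function on $\Gamma$. Extend $\partial$ linearly to step functions $f$ on $X$, and define
\[
Q(f)=\sum_{x,y}\partial f(x)\,\partial f(y)\,d(x,y).
\]
A \textit{gap} is an interval between two of the points $x_1,\dots,x_k$ that are consecutive on an edge. On the span of the indicators of the gaps, $Q$ is congruent to the restriction of $D_k$ to a subspace of $\R^k$. The next lemma gives a normal form for $Q$. For an isometry $\theta$ of $\R$, write $\eps_\theta=\pm1$ for its slope.

\begin{lmm}\label{normal}
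There is a finite set $\Theta$ of nonidentity isometries of $\R$, closed under inversion, and there are finite unions of intervals $X_\theta\subseteq X$ with $\theta X_\theta=X_{\theta^{-1}}$, such that
\begin{equation}\label{Q}
Q(f)=-2\int_Xf^2+2\sum_{\theta\in\Theta}\eps_\theta\int_{X_\theta}f(x)f(\theta x)\,dx .
\end{equation}
\end{lmm}

\begin{proof}
The function $d$ is continuous and piecewise affine on $X\times X$, with gradients $(\pm1,\pm1)$. For all but finitely many $x$, the function $y\mapsto\partial_xd(x,y)$ is a step function. It jumps only at creases that separate opposite gradients, because a crease across which only $\partial_xd$ changes lies on a line $x=\text{const}$.

One such crease is the diagonal, where $d=|x-y|$ and the jump is $-2$. Elsewhere $d$ is locally concave. So every other such crease is a segment of a line $y=\theta x$, across which $d=\text{const}-|y-\theta x|$, and the jump there is $2\eps_\theta$. Let $X_\theta$ be the set of $x$ for which $(x,\theta x)$ lies on such a segment. Since $d$ is symmetric, $\theta X_\theta=X_{\theta^{-1}}$.

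For intervals $I=[a,b]$ and $I'=[a',b']$, the bilinear form of $Q$ takes the value
\[
\int_a^b\big(\partial_xd(x,b')-\partial_xd(x,a')\big)\,dx=-2|I\cap I'|+2\sum_\theta\eps_\theta\,|I\cap X_\theta\cap\theta^{-1}I'|
\]
on their indicators. Equation \eqref{Q} follows by bilinearity.
\end{proof}

To cut $Q$ into blocks we combine F{\o}lner sets with a random ordering, in the manner of \cite{CKR}.

\begin{lmm}\label{limit}
The sequence $\mathbb E\,n_+(D_k)/k$ converges.
\end{lmm}

\begin{proof}
Fix $\delta>0$. The group generated by $\Theta$ has an abelian subgroup of index at most $2$, so it is amenable. It therefore contains a finite nonempty set $F$ with $|F\theta\,\triangle\,F|\le\delta|F|$ for all $\theta\in\Theta$.

Distinct isometries agree at no more than one point. Cut $\R$ into cells so short that, for all $x\in X$ outside a set of measure at most $\delta$, the points $gx$ with $g\in F\cup F\Theta$ lie in different cells. Order the finitely many relevant cells uniformly at random. Let $c(x)$ be the point of $Fx$ in the earliest cell, with ties broken by a fixed order on $F$. For a nonexceptional $x\in X_\theta$, the probability that $c(\theta x)\ne c(x)$ is at most $|F\theta\,\triangle\,F|/|F\theta\cup F|\le\delta$. So we can fix an order for which the set
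\[
Y=\{x\in X: c(\theta x)=c(x)\text{ for every $\theta$ with }x\in X_\theta\}
\]
has measure at least $1-(|\Theta|+1)\delta$.

A finite set $B$, containing the ends of the edges, cuts $X$ into intervals on each of which $c$ agrees with one element of $F$ and membership in $Y$ and in each $X_\theta$ is constant. Let $R$ be a bounded component of $\R\setminus FB$. Each interval $g^{-1}R$ with $g\in F$ avoids $B$. Hence $Y\cap c^{-1}R$ is a disjoint union of intervals $g^{-1}R$ on which $c=g$, where $g$ ranges over some set $F_R\subseteq F$.

Suppose that $g\in F_R$, $x\in g^{-1}R\cap X_\theta$ and $\theta x\in Y$. Then $c(\theta x)=c(x)$, so $\theta x=h^{-1}gx$ for some $h\in F_R$. With finitely many exceptional $x$, this forces $\theta=h^{-1}g$. By \eqref{Q}, there are therefore constant matrices $A_R$ such that every step function supported in $Y$ satisfies
\begin{equation}\label{blocks}
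Q(f)=\sum_R\int_R\mathbf f(z)^TA_R\,\mathbf f(z)\,dz,\qquad\mathbf f(z)=\big(f(g^{-1}z)\big)_{g\in F_R}.
\end{equation}

Fix $T>0$. In each $R$ place $\lfloor k|R|/T\rfloor$ disjoint windows $W$ of length $T/k$, and call the intervals $g^{-1}W$ with $g\in F_R$ strips. There are at most $k/T$ strips, and their total length is $|Y|-o(1)$. Keep only the gaps that lie within a single strip. A strip containing $j$ sample points contains at least $j-1$ gaps. So the kept gaps correspond to a subspace of $\R^k$ of expected codimension at most
\begin{equation}\label{error}
\big((|\Theta|+1)\delta+1/T+o(1)\big)k.
\end{equation}
Restricting a quadratic form to a subspace lowers $n_+$ by at most the codimension.

By \eqref{blocks}, the restricted form is an orthogonal sum with one block for each window. After rescaling, the strips over a window in $R$ become $F_R\times[0,T]$. They contain a binomial number of independent uniform points, with mean $|F_R|T$. The positive index of the block is a function of these points that depends only on $R$, and it is at most their number. The binomial law tends to a Poisson law and has bounded second moment, so the expected index tends to a constant $a_{R,T}$. The expected positive index of the restricted form, divided by $k$, thus tends to $\sum_R|R|a_{R,T}/T$.

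By \eqref{error}, the upper and lower limits of $\mathbb E\,n_+(D_k)/k$ differ by at most $(|\Theta|+1)\delta+1/T$. Now let $\delta\to0$ and $T\to\infty$.
\end{proof}

It remains to decide when the limit is zero.

\begin{thm}\label{subdiv}
For every weighted graph $(G,w)$ there is a constant $\alpha\in[0,1)$ such that, almost surely, $D_k$ has inertia
\[
\big(\alpha k+o(k),\ 0,\ (1-\alpha)k+o(k)\big).
\]
If $G$ is a cactus, then almost surely the inertia is $(1,0,k-1)$ for all $k\ge2$. Otherwise $\alpha>0$.
\end{thm}

\begin{proof}
Let $\alpha$ be the limit in Lemma \ref{limit}. By interlacing, moving one sample point changes $n_+(D_k)$ by at most $1$. The bounded differences inequality \cite{McD} gives $\Pr(|n_+-\mathbb En_+|>\delta k)\le2e^{-2\delta^2k}$, so $n_+(D_k)/k\to\alpha$ almost surely. Lemma \ref{points} gives $n_0=0$. The sample points in a short subinterval of an edge have the distance matrix of a weighted path. By \cite{BKN} and interlacing, $n_-(D_k)$ grows linearly, so $\alpha<1$. For a cactus, Theorem \ref{theta} gives $n_+(D_k)=1$.

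Suppose that $G$ is not a cactus. If the sets $X_\theta$ were disjoint up to null sets, then \eqref{Q} and the inequality $2|f(x)f(\theta x)|\le f(x)^2+f(\theta x)^2$ would give $Q\le0$. Since $\Gamma$ is connected, every finitely supported function with sum zero has the form $\partial f$. So $\Gamma$ would have negative type, contrary to Theorem \ref{theta}. Hence some open interval $U$ lies in $X_{\theta_1}\cap X_{\theta_2}$ with $\theta_1\ne\theta_2$.

Put $\theta_0=\mathrm{id}$. Shrink $U$ so that distinct isometries among the $\theta\theta_i$, with $\theta\in\Theta\cup\{\mathrm{id}\}$ and $0\le i\le 2$, map $U$ to disjoint intervals. Then
\begin{equation}\label{match}
x\in\theta_iU\ \text{ and }\ \theta x\in\theta_jU\quad\Longrightarrow\quad\theta\theta_i=\theta_j .
\end{equation}
For an interval $W\subseteq U$, let $f_W=\sum_{i=0}^2\eps_{\theta_i}\mathbf 1_{\theta_iW}$. By \eqref{match}, every product $\eps_\theta f_W(x)f_W(\theta x)$ is $0$ or $1$. Each of the pairs $(i,j)=(0,1),(1,0),(0,2),(2,0)$ contributes $|W|$ to the sum in \eqref{Q}. Therefore
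\[
Q(f_W)\ge-6|W|+8|W|=2|W|.
\]
The form \eqref{Q} is bounded on $L^2(X)$. So there is an $\eta\in(0,\frac12)$, independent of $W$, such that $Q$ stays positive when each interval $\theta_iW$ is shortened by at most $\eta|W|$ at each end.

Choose $\lfloor k|U|\rfloor$ disjoint intervals $W\subseteq U$ of length $1/k$. For each of them, all six end zones contain a sample point with probability tending to $(1-e^{-\eta})^6$. When they do, we obtain a function in the span of the gaps on which $Q$ is positive. By \eqref{match}, functions obtained from different intervals $W$ are orthogonal for $Q$. Thus $\alpha\ge|U|(1-e^{-\eta})^6>0$.
\end{proof}

\section{Nullity on Manifolds and in Normed Spaces}
Lemma \ref{points} suggests the same question in higher dimensions. Schoenberg \cite{Sch} proved that distinct points of Euclidean space always have a nonsingular distance matrix. This also holds for $p$-norms with $1<p\le2$ \cite{Bax}, in real hyperbolic space \cite{HKM}, and on round spheres when there is at most one antipodal pair \cite{HLMT}. All of these results rest on negative type, which a general manifold does not have. For certain other kernels on Euclidean space, almost sure nonsingularity has been proved using analyticity \cite{BSV}.

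We assume neither negative type nor analyticity. We show that singularity on a set of positive measure would force the distance to have finite rank as a kernel, and we rule that out with Jacobi fields. The algebraic input is the following theorem.

\begin{thm}\label{units}
\textbf{(Rosenlicht's Unit Theorem \cite{Ros})} If $A$ and $B$ are finitely generated commutative $\CC$-algebras without zero divisors, then every unit of $A\otimes_\CC B$ has the form $a\otimes b$.
\end{thm}

Let $M$ be a complete connected smooth Riemannian manifold of positive dimension. Call a pair $(p,q)$ \textit{regular} if $q\ne p$ and $q$ is not in the cut locus of $p$. The regular pairs form an open set of full measure on which $d$ is smooth.

\begin{defn}
A smooth function of $(x,y)$ has \textbf{finite rank} at $(p,q)$ if its Taylor series there equals that of a finite sum $\sum_af_a(x)g_a(y)$, where the $f_a$ and $g_a$ are smooth.
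\end{defn}

This property is preserved by sums, products and partial derivatives, and by smooth substitutions in $x$ and in $y$ separately.

\begin{lmm}\label{rank}
If $\dim M\ge2$, then $d$ does not have finite rank at any regular pair.
\end{lmm}

\begin{proof}
Let $(p,q)$ be regular, and let $\gamma$ be the unit speed geodesic that minimizes from $p=\gamma(0)$ to $q=\gamma(\ell)$. Use a parallel orthonormal frame for the normal spaces along $\gamma$, and let $K(t)$ be the symmetric curvature matrix in this frame. Define the Jacobi matrix $J(s,t)$ by
\[
J_{tt}+K(t)J=0,\qquad J(s,s)=0,\qquad J_t(s,s)=I.
\]
It is invertible near $(0,\ell)$, because $q$ is not conjugate to $p$. In terms of fundamental solutions $Y_1,Y_2$ of this equation, $J(s,t)=Y_1(t)C_1(s)+Y_2(t)C_2(s)$. So the entries of $J$ have finite rank.

For small normal vectors $\xi$ and $\eta$, put $\Phi=d(\exp_{\gamma(s)}\xi,\exp_{\gamma(t)}\eta)$. Let $u$ be the unit initial velocity of the minimizing geodesic from $\gamma(s)$ to $\exp_{\gamma(t)}\eta$. By the first variation formula, $\partial_\xi\Phi$ at $\xi=0$ is minus the normal component of $u$. At $\eta=0$, a variation $\dot u$ moves the far endpoint by $J(s,t)\dot u$. Hence
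\[
\partial_\xi\partial_\eta\Phi\big|_{\xi=\eta=0}=-J(s,t)^{-1}.
\]

Suppose that $d$ has finite rank at $(p,q)$. Then the entries of $J^{-1}$ have finite rank at $(0,\ell)$, and so do both $\Delta=\det J$ and $1/\Delta$. The finitely many series that occur in these two expansions generate subalgebras $A\subseteq\CC[[s]]$ and $B\subseteq\CC[[t-\ell]]$, which have no zero divisors. The algebra $A\otimes B$ embeds in $\CC[[s,t-\ell]]$, and the Taylor series of $\Delta$ is a unit of $A\otimes B$. By Theorem \ref{units} this series is a product $a(s)b(t)$. Therefore
\begin{equation}\label{zero}
\partial_s\partial_t\log|\Delta|=0\quad\text{at }(0,\ell).
\end{equation}

We now compute this derivative directly. For two solutions $Y,Z$ of the Jacobi equation, $Y^TZ_t-Y_t^TZ$ is independent of $t$. Taking $Y=Z=J$ shows that $U=J_tJ^{-1}$ is symmetric. Taking $Y=J$ and $Z=J_s$, and using $J_s(s,s)=-I$, gives $J^TJ_{st}-J_t^TJ_s=I$. Thus
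\[
U_s=J_{st}J^{-1}-U^TJ_sJ^{-1}=J^{-T}\big(J^TJ_{st}-J_t^TJ_s\big)J^{-1}=J^{-T}J^{-1}.
\]
Since $\partial_t\log|\Delta|=\operatorname{tr}U$, we obtain $\partial_s\partial_t\log|\Delta|=\operatorname{tr}(J^{-T}J^{-1})>0$. This contradicts \eqref{zero}.
\end{proof}

\begin{thm}\label{riem}
Let $M$ be any complete connected smooth Riemannian manifold of positive dimension, and let $n\ge2$. Then $[d(x_i,x_j)]$ is nonsingular for almost every $(x_1,\dots,x_n)\in M^n$.
\end{thm}

\begin{proof}
The line and the circle are covered by Lemma \ref{points}, so assume $\dim M\ge2$. We use induction on $n$. For $n=2$ and $n=3$ the determinants are $-d_{12}^2$ and $2d_{12}d_{13}d_{23}$.

Let $n\ge4$, and suppose that the matrix is singular on a set of positive measure. By Fubini's theorem and the induction hypothesis, we can fix $x_3,\dots,x_n$ with nonsingular distance matrix $E$, and a set $Z\subseteq M^2$ of positive measure, so that for each $(x,y)\in Z$:
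\begin{itemize}
\item the distance matrix of $x,y,x_3,\dots,x_n$ is singular;
\item it becomes nonsingular when either $x$ or $y$ is deleted;
\item the pairs $(x,y)$, $(x,x_j)$ and $(y,x_j)$ are regular for all $j\ge3$.
\end{itemize}
Put $a(x)=(d(x,x_j))_{j\ge3}$ and $\phi(x)=a(x)^TE^{-1}a(x)$. Taking Schur complements with respect to $E$, the first two conditions become
\[
\big(d(x,y)-a(x)^TE^{-1}a(y)\big)^2=\phi(x)\phi(y)\ne0.
\]
After replacing $Z$ by a subset of positive measure, we have
\[
d(x,y)=a(x)^TE^{-1}a(y)\pm\sqrt{|\phi(x)|}\,\sqrt{|\phi(y)|}\qquad\text{on }Z,
\]
with a fixed sign. Choose a Lebesgue density point $(p,q)\in Z$. Both sides are smooth near it, and they have the same Taylor series there. Indeed, otherwise the lowest nonzero term would make their difference nonzero on a small open cone with vertex $(p,q)$, which is impossible at a density point. So $d$ has finite rank at $(p,q)$, contrary to Lemma \ref{rank}.
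\end{proof}

We close by showing that these results depend on the geometry. The example uses acute sets, which Gomi \cite{Gom} has also used to construct finite metrics with prescribed inertia.

\begin{thm}\label{norm}
There is a polyhedral norm on $\R^5$ and a nonempty open set of $17$-tuples of points whose distance matrices all have rank at most $12$.
\end{thm}

\begin{proof}
By \cite{GH}, $\R^d$ contains $2^{d-1}+1$ points that determine only acute angles. Take such points $p_1,\dots,p_{17}\in\R^5$. They span $\R^5$ affinely, since an acute set in $\R^4$ has at most $2^4$ points \cite{DG}. So $\|z\|=\max_{a,b}\langle p_a-p_b,z\rangle$ is a norm.

Let $z=p_i-p_j$ with $i\ne j$. Acuteness says that $\langle p_a,z\rangle$ is largest only at $a=i$ and smallest only at $a=j$. This persists when $z$ is perturbed slightly. So whenever each $x_i$ is close enough to $p_i$, we have for all $i$ and $j$
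\[
\|x_i-x_j\|=\langle p_i-p_j,x_i-x_j\rangle=\langle p_i,x_i\rangle+\langle p_j,x_j\rangle-\langle p_i,x_j\rangle-\langle p_j,x_i\rangle .
\]
The four matrices on the right have ranks at most $1$, $1$, $5$ and $5$.
\end{proof}

\end{document}
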